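# Breaking the Curse of Horizon Is as Hard as Regression: Polynomial-Time Efficiency Bounds for Off-Policy Evaluation with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the Markov property a polynomial-time algorithm can exploit in off-policy evaluation (OPE) for constrained Markov decision processes (CMDPs) with a known behavior policy. The step-wise doubly robust (DR) estimator needs no learning, but its variance can grow exponentially in the horizon. Marginalized estimators avoid this growth by learning nuisance functions. We show that the learning cannot be bypassed. Our states have a tabular part and high-dimensional covariates, which act through an arbitrary class $\mathcal F$ closed under affine maps.

First, suppose that the covariate is carried over or regenerated at each step and that marginal density ratios are bounded. Then polynomial-time OPE is possible *if and only if* distribution-free regression over $\mathcal F$ is possible in polynomial time.

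Second, if that regression problem is hard, the step-wise DR variance is the exact local limit for polynomial-time estimators with polynomial burn-in. This holds at every fixed horizon, around every tabular CMDP augmented with covariates that act additively through $\mathcal F$. For two-valued classes it also holds in block MDPs. If one-way functions exist, there is such a block model in which unrestricted estimators approach the Markov efficiency bound, while the polynomial-time bound is exponentially larger.

## 1 Introduction

We study the computational cost of certifying from logged trajectories that a new policy meets its constraints. A certificate is useful only if it is valid, narrow and computable. Efficiency theory addresses the first two requirements. This paper asks what the third one changes.

Two families of estimators are in use. The step-wise DR estimator of Jiang & Li (2016) uses cumulative importance weights. It is unbiased whatever value model it is given, but its variance $\sigma^2_{\rm JL}$ can be exponential in the horizon $H$. The second family uses marginal density ratios (Liu et al., 2018; Kallus & Uehara, 2020). It attains the Markov efficiency bound $\sigma_*^2$, which is polynomial in $H$ when those ratios are bounded, provided that the ratios and Q-functions are learned well enough.

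Anonymous (2026) develops the second family for CMDPs as the Constrained Doubly Robust (CDR) estimator. That paper also reports a CartPole experiment in which nuisance learning fails: CDR is biased, and step-wise DR is not. Is this dependence on learning a weakness of one estimator, or a property of the problem? An evaluator outputs only a few numbers, and with known propensities it can be $\sqrt n$-consistent without learning any function. It might therefore have a shortcut.

We rule out such a shortcut. There are three contributions.

1. **An equivalence.** Take any affinely closed class $\mathcal F$, and CMDPs with bounded marginal ratios whose covariate is carried over or regenerated. Polynomial-time OPE is equivalent to polynomial-time regression over $\mathcal F$. If an efficient certifier improves at all on the horizon exponent of importance sampling, then a fully polynomial one exists (Theorem 1).
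2. **An exact computational efficiency bound.** If regression over $\mathcal F$ is hard, no polynomial-time estimator with polynomial burn-in beats $\sigma^2_{\rm JL}$ by a constant factor on small covariate perturbations of any fixed tabular CMDP. No valid certificate improves uniformly on the step-wise DR Wald test, even on instances whose covariates are pure noise (Theorem 3). Step-wise DR matches both bounds as the perturbations shrink (Proposition 4).
3. **An exponential gap.** The two results above are reductions and need no cryptographic assumption. Under standard assumptions they yield block MDPs in which the curse of horizon is purely computational (Corollary 6).

**Related work.** Jiang & Li (2016) and Kallus & Uehara (2020) identify $\sigma^2_{\rm JL}$ as the efficiency bound for tree and non-Markov models. We show that it also governs Markov models once running time is counted. Yuan et al. (2021) interpolate between the two families of estimators, and Shi et al. (2021) weaken the nuisance rates by learning a further nuisance.

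Exponential OPE lower bounds are known under value realizability alone (Jia et al., 2024) and under partial observability (Jajoo, 2026). These are information-theoretic, as are the structure-agnostic bounds of Balakrishnan et al. (2023). Ours apply to statistically easy models. The closest computational results concern online learning of a policy: the hardness theorems of Kane et al. (2022) and Golowich et al. (2024), and the minimal regression oracles of Rohatgi & Foster (2025). They do not treat OPE or exact asymptotic variances.

Several ideas are borrowed. Hiding dependence in a conditioning variable appears in Shah & Peters (2020), encrypted latent states in Golowich et al. (2024), and the use of extra steps to decouple logged trajectories in Jia et al. (2024). Lemma 2 combines learning from refutation (Yao, 1982; Vadhan, 2017; Kothari & Livni, 2018) with split-and-merge boosting (Mansour & McAllester, 2002; Kalai & Servedio, 2005). Splitting one noisy label into two follows the cloning idea of Brennan et al. (2018).

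## 2 Setup and Notation

### 2.1 Constrained Markov Decision Process

A CMDP has horizon $H$, $A$ actions, and states $s_1,\dots,s_{H+1}$. Each state consists of a *tabular part* $z_h$ in a finite set $\mathcal Z$ and of *covariates*. The reward and the $J$ costs are known $[0,1]$-valued functions of $(h,z_h,a_h,z_{h+1})$. Random signals can be recorded in $z_{h+1}$.

Fix $e\in\mathbb Q^{J+1}$ and let $R_h$ be the $e$-weighted sum of the signals at step $h$. For a target policy $\pi$, we estimate $\theta=\mathbb E_\pi\sum_hR_h$. This covers the return, each cost and each Lagrangian with rational multipliers. Write $Q_h,V_h$ for the value functions and $\delta_h=R_h+V_{h+1}(s_{h+1})-Q_h(s_h,a_h)$.

### 2.2 Data and the Two Bounds

The data are $n$ independent trajectories from a known policy $\pi_0$ that gives every action positive probability. Put
$$\varrho_h=\frac{\pi(a_h|s_h)}{\pi_0(a_h|s_h)},\qquad \varrho_{i:h}=\prod_{j=i}^h\varrho_j,\qquad w_h=\mathbb E[\varrho_{1:h}\mid s_h,a_h].$$
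Thus $w_h$ is the marginal density ratio. The step-wise DR score and the CDR score are
$$\psi_{\rm JL}=V_1(s_1)-\theta+\sum_h\varrho_{1:h}\delta_h,\qquad \psi_*=V_1(s_1)-\theta+\sum_hw_h\delta_h .$$
Their variances are $\sigma^2_{\rm JL}$ and $\sigma^2_*$.

### 2.3 Function Classes and Computation

Let $\mathcal F=(\mathcal F_d)_{d\ge1}$, where $\mathcal F_d$ is a nonempty set of functions $\{0,1\}^d\to[-1,1]$. The following assumption is in force throughout.

**Assumption 1** (Affine closure). *If $f\in\mathcal F_d$ and $c_0+c_1f$ takes values in $[-1,1]$, then $c_0+c_1f\in\mathcal F_d$.*

We call $\mathcal F$ *two-valued* if each member takes at most two values. The affine closure of any Boolean concept class is two-valued.

For a distribution $D$ on $\{0,1\}^d$ and $f\in\mathcal F_d$, an *example* is a pair $(x,\ell)$ with $x\sim D$, $\ell\in\{\pm1\}$ and $\mathbb E[\ell\mid x]=f(x)$. We write $\bar f=\mathbb E_Df$.

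**Definition 1** (Learnability). *$\mathcal F$ is learnable if one algorithm, for all $d,D,f$ and $\epsilon>0$, runs on examples in time ${\rm poly}(d,1/\epsilon)$ and with probability at least $1-\epsilon$ outputs a circuit $\hat f$ with $\mathbb E_D(\hat f-f)^2\le\epsilon$.*

The output need not belong to $\mathcal F$. Algorithms are randomized, policies are given as circuits, and fixed tabular CMDPs and their policies have rational parameters. Real numbers are kept to polynomially many bits, and we suppress the resulting exponentially small errors.

## 3 Polynomial-Time Evaluation Is Equivalent to Regression

**Definition 2** ($\mathcal F$-CMDP). *The state is $(z,x)$ with $x\in\{0,1\}^d$. There is a known set $\mathcal Z_0\subseteq\mathcal Z$ such that $z_{h+1}\in\mathcal Z_0$ implies $x_{h+1}=x_h$. For all $h,z,a$, the following functions of $x$ belong to $\mathcal F_d$:*

- *$\mathbb P(z_{h+1}=z'\mid z,x,a)$, for each $z'\in\mathcal Z_0$;*
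- *$\mathbb E[W(s_{h+1})\mathbf 1\{z_{h+1}\notin\mathcal Z_0\}\mid z,x,a]$, for each $[0,1]$-valued $W$.*

Taking $\mathcal Z_0=\mathcal Z$ gives models with a fixed context. Taking $\mathcal Z_0=\emptyset$ gives the completeness property of block and low-rank MDPs.

A *certifier* receives the log, a threshold $b$ and a margin $\Delta$. It must accept with probability at least $2/3$ if the cost value is at most $b-\Delta$, and with probability at most $1/3$ if the cost value exceeds $b$.

**Theorem 1** (Equivalence; proof in Appendix B). *The following are equivalent.*

*(a) $\mathcal F$ is learnable.*

*(b) One algorithm estimates the return and all costs of every $\mathcal F$-CMDP with $\max_h\|w_h\|_\infty\le M_w$ to within $\Delta$, with probability at least $2/3$. Its time and sample size are polynomial in $d,H,|\mathcal Z|,A,J,M_w,1/\Delta$ and the size of the policy circuits.*

*(c) For some $A\ge2$ and $\eta>0$, there is a certifier that uses at most*
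$$A^{(1-\eta)H}\,{\rm poly}(d,1/\Delta)$$
*trajectories and time ${\rm poly}(A^H,d,1/\Delta)$. It need only work for $\mathcal F$-CMDPs with $A$ actions, $|\mathcal Z|=3$, $J=1$, uniform $\pi_0$, a target that always plays one action, and $w_h\le3A^2$.*

Importance sampling meets (c) with $\eta=0$, up to a factor $H^2$. So for every $\mathcal F$ the best horizon exponent of efficient certification is either zero or that of importance sampling.

All our lower bounds turn an evaluator into the following object. A *shuffled example* takes its covariate from one example and its label from an independent one.

**Definition 3** (Detector). *A detector receives $d$, a number $v\in(0,1]$, and $O(\log(2d/v))$ bits of advice. It reads examples, runs in time ${\rm poly}(d,1/v)$ and outputs a bit. For some constant $\eta_0>0$, whenever ${\rm Var}_Df\ge v$, some advice makes its acceptance probabilities on genuine and on shuffled examples differ by at least $\eta_0$.*

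**Lemma 2** (Detection implies learning; proof in Appendix A). *If $\mathcal F$ has a detector, then $\mathcal F$ is learnable.*

## 4 The Polynomial-Time Efficiency Bound

### 4.1 Lifts of a Tabular CMDP

Fix a tabular CMDP $M$ with initial law $\mu$ and kernels $P_h$, together with $\pi$ and $\pi_0$. Fix a radius $\kappa\in(0,1/2]$.

**Definition 4** ($\kappa$-lifts). *A lift keeps the signals and policies of $M$. It is built from some $d$, $D$ and $f\in\mathcal F_d$ in one of two ways.*

***Additive lift.*** *The state is $(z,x^1,\dots,x^L)$ for some $L\ge1$, and the dimension is $dL$.*

- *The initial covariates are independent of each other and of $z_1$. Each has $D$-density $1+u$, where $u$ is an affine function of $f$ and $|u|\le\kappa/L$.*
- *After step $h$, each covariate is independently kept, with a probability depending on $(h,z_h,a_h)$, or else redrawn from $D$.*
- *The laws of $z_1$ and of $z_{h+1}$ given $(s_h,a_h)$ have densities in $[1-\kappa,1+\kappa]$ relative to $\mu$ and $P_h(\cdot|z_h,a_h)$. The latter density is affine in $L^{-1}\sum_lf(x^l_h)$, with tabular coefficients.*

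***Block lift*** *(for two-valued $\mathcal F$). The state is $(z,y,x)$ with $y\in\{\pm1\}$, and the dimension is $d$. Let $\nu={\rm Unif}\{\pm1\}\otimes D$. The initial law and the kernels have densities in $[1-\kappa,1+\kappa]$ relative to $\mu\otimes\nu$ and $P_h(\cdot|z,a)\otimes\nu$. These densities depend on the current and next covariates only through $f$.*

*A lift is null if all the densities above equal one.*

In a null lift the covariates are pure noise. A block lift is a block MDP with latent state $(z,y,f(x))$, and it is an $\mathcal F$-CMDP with tabular part $(z,y)$.

If $n\to\infty$ at a fixed dimension, exhaustive search takes constant time. Computational limits therefore require a burn-in that is polynomial in the dimension. For a family $\mathcal L$ of lifts and a quantity $X(n,M')$, define
$$\overline{\lim}_{\mathcal L}\,X=\lim_{k\to\infty}\ \sup\{X(n,M'):M'\in\mathcal L,\ n\ge(2\dim M')^k\}.$$
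Define $\underline{\lim}_{\mathcal L}$ in the same way with an infimum. The degree of the burn-in is thus unrestricted.

### 4.2 The Exact Bound

An algorithm below may know $M$, $\kappa$ and $\mathcal F$. It is *polynomial-time* if its running time is polynomial in $n$ and the dimension. The variances $\sigma^2_{\rm JL},\sigma_*^2$ are those of $M$, and $\theta$ is the value of the lift. Let $\Phi$ be the standard normal distribution function.

**Theorem 3** (Computational efficiency bound; proof in Appendix D). *Suppose that $\mathcal F$ is not learnable. Fix $\kappa$ and any $M$ with $\sigma_{\rm JL}>0$. Let $\mathcal L$ be the additive $\kappa$-lifts or, if $\mathcal F$ is two-valued, the block $\kappa$-lifts. Let $\mathcal L_0$ be its null members.*

*(a) Every polynomial-time estimator satisfies*
$$\overline{\lim}_{\mathcal L}\ n\,\mathbb E(\hat\theta-\theta)^2\ \ge\ \sigma^2_{\rm JL}.$$

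*(b) Let $\alpha\in(0,1)$, and let $U$ be a polynomial-time upper confidence bound with $\underline{\lim}_{\mathcal L}\,\mathbb P(\theta\le U)\ge1-\alpha$. Then for every $\Delta>0$,*
$$\underline{\lim}_{\mathcal L_0}\ \mathbb P\big(U\le\theta+\Delta/\sqrt n\big)\ \le\ \Phi\big(\Delta/\sigma_{\rm JL}+\Phi^{-1}(\alpha)\big).$$

Part (b) bounds the chance of certifying a policy whose cost lies $\Delta/\sqrt n$ below its threshold. The price is paid on instances where the covariates do not matter, because an efficient algorithm cannot verify that they do not.

**Proposition 4** (Matching bounds; proof in Appendix E). *There is a constant $C$, independent of $\kappa$ and of the lift, such that the following hold.*

*(a) On every $\kappa$-lift, step-wise DR with the Q-function of $M$ is unbiased and has $n\,{\rm Var}\le(1+\kappa)^{H+1}\sigma_{\rm JL}^2$. If $\sigma_{\rm JL}>0$, its Wald bound is valid and attains equality in Theorem 3(b).*

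*(b) The Markov efficiency bound of every $\kappa$-lift is within $C\kappa$ of $\sigma_*^2$.*

*(c) Let $\mathcal F$ be the affine closure of Boolean classes $\mathcal C_d$ with $\log|\mathcal C_d|\le{\rm poly}(d)$. On block $\kappa$-lifts, CDR with least-squares nuisances has $\overline{\lim}_{\mathcal L}\,n\,\mathbb E(\hat\theta-\theta)^2\le\sigma_*^2+C\kappa$.*

Theorems 1 and 3 together give a self-improvement property. Suppose a polynomial-time estimator beats $\sigma^2_{\rm JL}$ by one percent on the lifts of a single tabular CMDP. Then all $\mathcal F$-CMDPs with bounded ratios can be evaluated in time polynomial in the horizon.

### 4.3 Hiding Memory in the State

Let $\theta_M$, $\psi=\psi_{\rm JL}$ and $\sigma=\sigma_{\rm JL}$ refer to $M$. For a null lift with trajectory law $G_0$, define
$$dG_t=(1+t\psi/\sqrt n)\,dG_0 .$$
This is the least favorable family for the non-Markov problem, and it generally violates the Markov property. The next lemma builds Markov lifts that can be told apart from it only by detecting $f$.

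**Lemma 5** (Simulation; proof in Appendix C). *Fix $M$, $\kappa$, $T>0$, $\iota>0$ and the type of lift. Let ${\rm Var}_Df\ge v$, and let $n$ exceed a suitable polynomial in $1/v$. There are $\kappa$-lifts $M_t$, $|t|\le T$, and a null lift $G_0$, all of dimension $O(d/v)$, and there is a simulator with the following properties. The simulator receives $t$, runs in time ${\rm poly}(n,d)$, and uses $O(\log n)$ bits of advice that do not depend on $t$.*

*(i) On genuine examples, its output is within total variation $\iota$ of $n$ trajectories from $M_t$.*

*(ii) On shuffled examples, its output is within total variation $\iota$ of $G_t^{\otimes n}$.*

*(iii) $|\sqrt n\,(\theta(M_t)-\theta_M)-t\sigma^2|\le\iota$.*

## 5 Application: A Purely Computational Curse of Horizon

The *learning parity with noise* (LPN) assumption concerns a uniform $x\in\{0,1\}^d$, labeled by a random nonzero parity whose value is flipped with a fixed probability in $(0,1/2)$. It states that no polynomial-time algorithm distinguishes such examples from uniformly labeled ones with constant advantage for all large $d$.

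**Corollary 6** (Exponential gap; proof in Appendix F). *Assume LPN or the existence of one-way functions. There are Boolean classes $\mathcal C_d$, each consisting of at most $2^d$ polynomial-size circuits, whose affine closure $\mathcal F$ has the following properties.*

*(a) Polynomially many trajectories suffice for the task in Theorem 1(b) if time is unrestricted, but statement (c) of that theorem is false.*

*(b) On the block $\kappa$-lifts of any $M$ with $\sigma_{\rm JL}>0$, the best value of $\overline{\lim}_{\mathcal L}\,n\,\mathbb E(\hat\theta-\theta)^2$ is at most $\sigma_*^2+C\kappa$. Among polynomial-time estimators it lies in $[\sigma^2_{\rm JL},(1+\kappa)^{H+1}\sigma^2_{\rm JL}]$.*

*(c) Under LPN, $\mathcal C_d$ can be the parities. Theorem 3(b) then holds with $\mathcal L_0$ restricted to $M$ with independent uniform bits appended to each state.*

For an example, take two actions, uniform logging and a target that always plays the first action. Let there be a single state until the last transition, which incurs a fair-coin cost. Then $\sigma_*^2=1/2$ and $\sigma_{\rm JL}^2=2^{H-2}$.

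## 6 Conclusion

In the models studied here, an efficient escape from the curse of horizon requires the ability to learn. Without that ability, step-wise DR is locally optimal down to the constant.

The results have four limitations. Theorems 1 and 3 are worst-case over the covariate distribution. Theorem 3 fixes the horizon. We do not prove its converse: learnability at a slow rate gives polynomial-time evaluation, but we do not claim that it gives variance $\sigma_*^2$. Finally, additive lifts need not be $\mathcal F$-CMDPs, and we prove that unrestricted estimators approach $\sigma^2_*$ only on block lifts.

## A Proof of Lemma 2: From Detection to Learning

The procedure makes polynomially many estimates, each to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many examples make all of them accurate with probability $1-\epsilon$. We work on that event.

**Step 1 (A weak predictor).** Suppose ${\rm Var}_Df\ge\epsilon$. Let $N$ bound the number of examples the detector reads at $v=\epsilon$, and put $\gamma=\eta_0/(2N)$.

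Choose $i\in\{1,\dots,N\}$ uniformly. Draw genuine examples for the positions before $i$, shuffled examples for those after $i$, and the detector's coins. Let $B(x,\ell)\in\{0,1\}$ be the output when position $i$ holds $(x,\ell)$. Changing that position from shuffled to genuine changes the mean output by
$$\tfrac12{\rm Cov}_D(B(\cdot,1),f)-\tfrac12{\rm Cov}_D(B(\cdot,-1),f).$$
These changes telescope over $i$. With the right advice,
$$\mathbb E\max_\ell|{\rm Cov}_D(B(\cdot,\ell),f)|\ge\eta_0/N=2\gamma .$$
Covariances are at most one, so the maximum is at least $\gamma$ with probability at least $\gamma$.

Generate polynomially many candidates for every advice string, and estimate their covariances with $f$ to within $\gamma/4$. With high probability the best candidate is a Boolean circuit $B$ with $|{\rm Cov}_D(B,f)|\ge\gamma/2$. Since ${\rm Var}\,B\le1/4$,
$${\rm Var}_D\big(\mathbb E[f\mid B]\big)\ge\gamma^2. \tag{1}$$

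**Step 2 (Split).** Put $\xi^2=\epsilon\gamma^2/16$ and $K=\lceil2/\xi\rceil+1$. Maintain a partition into at most $K$ cells, starting from the trivial one. Its potential is $\Psi=\mathbb E(\mathbb E[f\mid{\rm cell}])^2\in[0,1]$.

Examples that fall in a cell are examples for $D(\cdot\mid{\rm cell})$ and the same $f$. A polynomial batch supplies enough of them to run Step 1 in every cell of mass at least $\epsilon/K$. Split each cell that has enough examples by the resulting circuit.

Suppose $\mathbb E\,{\rm Var}(f\mid{\rm cell})>3\epsilon$. Cells of mass below $\epsilon/K$ contribute at most $\epsilon$ to this expectation, and so do cells of variance below $\epsilon$. The remaining cells therefore have total mass at least $\epsilon$. By (1), splitting raises $\Psi$ by at least $\epsilon\gamma^2$.

**Step 3 (Merge).** On each of the at most $2K$ new cells, estimate the mean of $f$ and round it to a multiple of $\xi$ in $[-1,1]$. Call the result $\hat f$. Its error is at most $2\xi$ on cells of mass at least $\xi^2/(2K)$, and the other cells have total mass at most $\xi^2$. Hence
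$$\mathbb E(\hat f-\mathbb E[f\mid\text{new cell}])^2\le8\xi^2=\epsilon\gamma^2/2. \tag{2}$$
Take the level sets of $\hat f$ as the next partition. There are at most $K$ of them. Conditional expectation is an orthogonal projection, so (2) also bounds the loss of potential from merging.

**Step 4 (Termination).** Each round that starts with $\mathbb E\,{\rm Var}(f\mid{\rm cell})>3\epsilon$ raises $\Psi$ by at least $\epsilon\gamma^2/2$. So one of the first $\lceil2/(\epsilon\gamma^2)\rceil+1$ rounds starts with $\mathbb E\,{\rm Var}(f\mid{\rm cell})\le3\epsilon$. By (2), its predictor has squared error at most $4\epsilon$. Validation on fresh examples selects a predictor with error at most $5\epsilon$. Circuit size grows additively over rounds, so the running time is polynomial. Rescaling $\epsilon$ completes the proof. ∎

## B Proof of Theorem 1: Equivalence

**(a) implies (b).** We adapt fitted Q-evaluation (Le et al., 2019), treating one signal $R_h\in[0,1]$ at a time. Proceed backward from $\hat V_{H+1}=0$, with a fresh batch of trajectories at each step. For each $(z,a)$, run the learner at accuracy $\epsilon$ on the responses
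$$\mathbf 1\{z_{h+1}=z'\}\quad(z'\in\mathcal Z_0),\qquad H^{-1}\big(R_h+\hat V_{h+1}(s_{h+1})\big)\mathbf 1\{z_{h+1}\notin\mathcal Z_0\},$$
each replaced by a random sign with the same mean. By Definition 2, their regression functions belong to $\mathcal F_d$. Call the outputs $\hat p_{z'}$ and $\hat g$. Set
$$\hat Q_h(z,x,a)=\sum_{z'\in\mathcal Z_0}\hat p_{z'}(x)\big(R_h(z,a,z')+\hat V_{h+1}(z',x)\big)+H\hat g(x),$$
clipped to $[0,H-h+1]$, and let $\hat V_h$ be its $\pi$-average. Use zero for pairs $(z,a)$ with too few examples. At any given $x$, backward recursion computes all these values in polynomial time.

A polynomial batch supplies enough examples for every pair of probability at least $\epsilon/(|\mathcal Z|A)$. If all regressions succeed, the Bellman error $E_h=\hat Q_h-\mathbb E[R_h+\hat V_{h+1}\mid s_h,a_h]$ satisfies $\mathbb E_{\pi_0}E_h^2\le H^2(|\mathcal Z|+2)^2\epsilon$. Telescoping gives
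$$|\mathbb E\hat V_1(s_1)-\theta|=\Big|\sum_h\mathbb E_\pi E_h\Big|\le H^2(|\mathcal Z|+2)\sqrt{M_w\epsilon}.$$
An inverse-polynomial $\epsilon$ makes this at most $\Delta/2$ and allows a union bound over all regressions. Finally, average $\hat V_1$ over fresh initial states.

**(b) implies (c).** Estimate the cost to within $\Delta/3$ and compare it with $b-\Delta/2$.

**(c) implies (a).** We build a detector. Given $D$ and $f$, let $D_1=(2+f)D/(2+\bar f)$. Take $\mathcal Z=\{\circ,0,1\}$ and $\mathcal Z_0=\{\circ\}$, and let $\pi$ always play action 1. The CMDP is as follows.

- It starts at $z_1=\circ$ with $x_1\sim D_1$.
- At steps $h<H$, action 1 leads to $\circ$ and keeps $x$. Any other action leads to $0$ and redraws $x$ from $D$.
- At step $H$, the next tabular state is $1$ with probability $(1+f(x_H))/2$ and $0$ otherwise, and $x$ is redrawn. The only cost is $\mathbf 1\{z_{H+1}=1\}$.

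This is an $\mathcal F$-CMDP. The event $\{z_h=\circ,a_h=1\}$ has $\pi_0$-probability at least $A^{-2}$. Given this event, the law of $x_h$ is a mixture of $D$ and $D_1$, and so is at least $D_1/3$. Hence $w_h\le3A^2$. If ${\rm Var}_Df\ge v$, the cost value is
$$\frac{1+\bar f}2+\frac{{\rm Var}_Df}{2(2+\bar f)}\ \ge\ \frac{1+\bar f}2+\frac v6 .$$
Replacing $f$ by the constant $\bar f$ gives a second admissible CMDP, with cost value $(1+\bar f)/2$. Take $\Delta=v/24$, and let the advice be a threshold $b$ within $v/24$ of $(1+\bar f)/2+v/12$. The certifier's acceptance probabilities on the two CMDPs differ by at least $1/3$.

To simulate a trajectory, obtain $x_1$ by accepting an example with probability $(2+\ell)/3$. Take each redrawn covariate from a fresh example. If $x_H$ is a redrawn covariate, its label has not been used, and we set $z_{H+1}=(1+\ell)/2$. Otherwise abort, which happens with probability $A^{-(H-1)}$. Apart from aborts, genuine examples produce the first CMDP and shuffled examples produce the second.

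By the sample bound in (c), some $H=O(\log(2d/v))$ gives $nA^{-(H-1)}\le1/20$. Then $A^H$, $n$ and the running time are polynomial in $d/v$. Truncate the rejection sampling at a further total error of $1/20$. The advantage is at least $1/3-1/5$, and Lemma 2 applies. ∎

## C Proof of Lemma 5: Simulation

Constants may depend on $M,e,\kappa,T$. Put
$$\tau=t/\sqrt n,\quad g_0=V_1(z_1)-\theta_M,\quad g_h=\varrho_h\delta_h,\quad\Lambda=2\max\varrho_h,\quad p_h=\varrho_h/\Lambda\le\tfrac12,$$
all computed in $M$. Then $g_0$ has $\mu$-mean zero, $g_h$ has $P_h(\cdot|z_h,a_h)$-mean zero, and $\psi=g_0+\sum_h\varrho_{1:h-1}g_h$.

Both constructions use $u=c(f-\bar f)$ for a small $c$, and $q=\mathbb E_Du^2\ge c^2v$. They also use gains $\Gamma_h\ge1$, whose maximum $\Gamma$ is at most ${\rm poly}(1/v)$. We take $n$ so large that $\Gamma^2/\sqrt n$ is below any required constant.

We use one standard consequence of Hellinger tensorization. If two densities relative to a probability measure are at least $1/2$ and are at $L^2$ distance $r$, then their $n$-fold products are within total variation $r\sqrt n$.

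### C.1 Additive Lifts

**Construction.** Let $L=\lceil C_1/v\rceil$ for a large constant $C_1$. Let $c=\kappa/(2L)$ and $\Gamma_h=\Lambda^{h-1}/q$. Write $\bar u_h=L^{-1}\sum_lu(x_h^l)$.

In $M_t$, the initial covariates have density $1+u$ and the keep probability is $p_h$. The densities of $z_1$ and $z_{h+1}$ are
$$1+\tau g_0,\qquad1+\tau\Gamma_hg_h\bar u_h .$$
This is a $\kappa$-lift. Let $G_0$ be the null lift with the same $D$, $L$ and keep probabilities.

Adjoin the keep indicators to the trajectory, which can only increase total variation. Call a covariate *original* if it has never been redrawn, and let $N_h$ count the originals at step $h$. Under $M_0$ and under $G_0$, given the tabular path, $N_h$ is binomial with parameters $L$ and $\varrho_{1:h-1}/\Lambda^{h-1}$.

The density of $M_t$ relative to $M_0$ is
$$1+\tau\Big(g_0+\sum_h\Gamma_hg_h\bar u_h\Big)+O(\tau^2\Gamma^2). \tag{3}$$
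Under $M_0$, $u$ has mean $q$ on an original covariate and mean zero on a redrawn one. So $\Gamma_h\bar u_h$ has conditional mean $\varrho_{1:h-1}$ given the tabular path. The tabular path of $M_t$ therefore has density
$$1+\tau\psi+O(\tau^2\Gamma^2) \tag{4}$$
relative to that of $M$.

**Simulator.** For an example $(x,\ell)$ put $o=c(\ell-\bar f)$, so that $\mathbb E[o\mid x]=u(x)$ and $|o|\le1/2$.

- Obtain each original covariate by accepting an example with probability $(1+o)/2$. Give it the hidden mark $(o+q)/(1+o)$.
- Take each redrawn covariate from a fresh example. Give it the mark $o$.
- Run the dynamics of $M_t$ with the average of the current marks in place of $\bar u_h$.

At $\tau=0$ the marks affect nothing. The first-order term of the output density is therefore found by replacing each mark with its conditional mean given its covariate.

**Genuine examples.** Accepted covariates have law $(1+u)D$, so at $\tau=0$ the output has law $M_0$. The conditional mean of a mark is $u$ for a redrawn covariate. For an original covariate it is
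$$\frac{u+q}{1+u}=u+\frac{q-u^2}{1+u}.$$
So the output density relative to $M_0$ is (3) with $\bar u_h+\varepsilon_h$ in place of $\bar u_h$, where
$$\varepsilon_h=\frac1L\sum_{l\text{ original}}\frac{q-u(x^l_h)^2}{1+u(x_h^l)} .$$
Given the tabular path and keep indicators, the summands are independent under $M_0$. They have mean zero, and their second moments are at most $2\mathbb E_Du^4\le8c^2q\le8q^2/v$. Hence $\mathbb E(\Gamma_h\varepsilon_h)^2=O(1/(Lv))$. For $n$ trajectories the total variation error is $O((Lv)^{-1/2}+\Gamma^2/\sqrt n)$. This proves (i).

**Shuffled examples.** Now every covariate has law $D$ and is independent of its mark, so at $\tau=0$ the output has law $G_0$. Marks have mean $q$ on original covariates and mean zero on the others. The output density relative to $G_0$ is
$$1+\tau\Big(g_0+\sum_hg_h\Lambda^{h-1}N_h/L\Big)+O(\tau^2\Gamma^2).$$
Given the tabular path, $\Lambda^{h-1}N_h/L$ has mean $\varrho_{1:h-1}$ and variance $O(1/L)$. The distance to $G_t^{\otimes n}$ is thus $O(L^{-1/2}+\Gamma^2/\sqrt n)$. This proves (ii).

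### C.2 Block Lifts

**Construction.** Let $c=\kappa/8$, $\Gamma_h=\Lambda^{h-1}/q^h$ and $m_h=y_hu(x_h)$. Under $\nu$, $m_h$ has mean zero and second moment $q$. Give $M_t$ the initial and transition densities
$$(1+\tau g_0)(1+m_1),\qquad1+m_h\big(\tau\Gamma_hg_h+p_hm_{h+1}\big). \tag{5}$$
They integrate to one and lie in $[1-\kappa,1+\kappa]$. Let $G_0$ be the null block lift with the same $D$.

At $\tau=0$, given the tabular path, $\mathbb Em_1=q$ and $\mathbb Em_{h+1}=qp_h\,\mathbb Em_h$. So $\Gamma_hm_h$ has conditional mean $\varrho_{1:h-1}$. Expanding the product of the densities (5) in $\tau$ and integrating out all $(y_h,x_h)$ gives (4) again.

**Two signs from one label.** Let $f_-,f_+$ be the two values of $f$. For signs $o,o'$, expand $(1+ou)(1+o'u)/4$ as a polynomial in $f$. Eliminate $f^2$ by the identity $f^2=(f_-+f_+)f-f_-f_+$, and then substitute $\ell$ for $f$.

The four resulting numbers sum to one, and each is at least $(1-4c-6c^2)/4>0$. Draw $(o,o')$ with these probabilities. They are affine in $\ell$, so on a genuine example $o$ and $o'$ are independent given $x$, each with mean $u(x)$.

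**Simulator.** Draw $z_1$ with density $1+\tau g_0$, and set a hidden sign $\beta_1=1$. At each $h\le H+1$, take a fresh triple $(x_h,o_h,o_h')$ and set
$$y_h=\beta_ho_h,\qquad\zeta_h=y_ho'_h .$$
If $h\le H$, draw $a_h$ from $\pi_0$. Then draw $(z_{h+1},\beta_{h+1})$ with density $1+\zeta_h(\tau\Gamma_hg_h+p_h\beta_{h+1})$ relative to $P_h(\cdot|z_h,a_h)\otimes{\rm Unif}\{\pm1\}$.

**Genuine examples.** Given $\beta_h$, the pair $(y_h,x_h)$ has $\nu$-density $1+\beta_hm_h$. Given the observed history through $(s_h,a_h)$, the sign $\zeta_h$ has mean $m_h$. Averaging over $\zeta_h$ and $\beta_{h+1}$ gives exactly (5). This proves (i).

**Shuffled examples.** The tabular path is generated from labels alone, so it still has density (4). The covariates are independent of everything else.

We have $\mathbb Eo_h=0$ and $\mathbb E[o_h\cdot o_ho_h']=\mathbb Eo'_h=0$. Hence $o_h$ is a uniform sign independent of $o_ho'_h$. Since $\zeta_h=\beta_ho_ho'_h$, the tabular path and the $\beta_h$ depend on the triples only through these products. So the $y_h$ are independent uniform signs, independent of the path. The output has density (4) relative to $G_0$, which proves (ii).

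### C.3 Value and Advice

Step-wise DR is unbiased on every lift (Appendix E), so $\theta(M_t)=\theta_M+\mathbb E_{M_t}\psi$. By (4) this equals $\theta_M+\tau\sigma^2+O(\tau^2\Gamma^2)$, which proves (iii).

The simulators need only $\bar f$ and $q$, and in the block case $f_\pm$. Their sampling probabilities are Lipschitz in these numbers, with polynomial constants. Supplying the numbers to $O(\log n)$ bits therefore adds $O(1/n)$ in total variation. Truncating each rejection sampler after $n$ trials adds an exponentially small error. ∎

## D Proof of Theorem 3: Computational Efficiency Bound

In each part we assume that the conclusion fails and build a detector. By Lemma 2 this contradicts the hypothesis on $\mathcal F$. Given $d$ and $v$, the detector takes $n={\rm poly}(d,1/v)$ large enough for Lemma 5 and for the assumed burn-in at dimension $O(d/v)$.

The likelihood ratios in the family $(G_t)$ depend only on the tabular path. All $o(1)$ terms below therefore tend to zero with $n$, uniformly in $d$, $D$ and $L$.

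**Part (a).** Suppose that, after a polynomial burn-in, $n\,\mathbb E(\hat\theta-\theta)^2\le\sigma_1^2$ on $\mathcal L$, where $\sigma_1<\sigma$. Choose $\sigma_2\in(\sigma_1,\sigma)$, and choose $T$ with $\sigma^4/(\sigma^2+10/T^2)>\sigma_2^2$.

The detector draws $t$ from the squared-cosine prior on $[-T,T]$, whose Fisher information is below $10/T^2$. It runs the simulator and then the estimator. Let $Y$ be $\sqrt n(\hat\theta-\theta_M)$ clipped to $[-T\sigma^2,T\sigma^2]$. The detector accepts with probability $(Y-t\sigma^2)^2/B$, where $B=4T^2\sigma^4$.

On genuine examples, Lemma 5(i) and (iii) give
$$\mathbb E(Y-t\sigma^2)^2\le(\sigma_1+\iota)^2+B\iota .$$

The family $G_t^{\otimes n}$ has Fisher information $\mathbb E_{G_0}[\psi^2/(1+t\psi/\sqrt n)]=\sigma^2+o(1)$. The van Trees inequality (Gill & Levit, 1995) states that the Bayes squared error for $t$ is at least the reciprocal of the average information plus the prior information. On shuffled examples, Lemma 5(ii) therefore gives, for large $n$,
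$$\mathbb E(Y-t\sigma^2)^2\ge\sigma_2^2-B\iota .$$
For a small constant $\iota$, the two acceptance probabilities differ by a positive constant.

**Part (b).** Suppose the conclusion fails for some $\Delta$. Let $\mathcal E=\{U\le\theta_M+\Delta/\sqrt n\}$. There is $p\in(0,1)$ with $p>\Phi(\Delta/\sigma+\Phi^{-1}(\alpha))$ such that, after a polynomial burn-in, $\mathcal E$ has probability at least $p$ on every null lift. Choose $t>\Delta/\sigma^2$ so close to $\Delta/\sigma^2$ that
$$\alpha':=\Phi(\Phi^{-1}(p)-t\sigma)>\alpha .$$
Take $\iota<\min\{t\sigma^2-\Delta,(\alpha'-\alpha)/5\}$. The detector runs the simulator at this $t$ and accepts on $\mathcal E$.

By Lemma 5(iii), $\theta(M_t)>\theta_M+\Delta/\sqrt n$. So under $M_t$ the event $\mathcal E$ is a coverage failure, and after a polynomial burn-in it has probability at most $\alpha+\iota$. On genuine examples the detector accepts with probability at most $\alpha+2\iota$.

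Under $G_0^{\otimes n}$, the log-likelihood ratio of $G_t^{\otimes n}$ converges in law to $\mathcal N(-t^2\sigma^2/2,t^2\sigma^2)$. By the Neyman–Pearson lemma, every event of $G_0^{\otimes n}$-probability at least $p$ has $G_t^{\otimes n}$-probability at least $\alpha'-o(1)$. On shuffled examples the detector thus accepts with probability at least $\alpha'-2\iota$. The difference is at least $\iota$. ∎

## E Proof of Proposition 4: Matching Bounds

**Part (a).** With the value functions of $M$, the estimator averages
$$\theta_M+\psi=\sum_h\varrho_{1:h}R_h+\sum_h\varrho_{1:h-1}\big(V_h(z_h)-\varrho_hQ_h(z_h,a_h)\big).$$
On any lift the first sum has mean $\theta$, and each term of the second has mean zero over $a_h$.

The tabular path has density between $(1-\kappa)^{H+1}$ and $(1+\kappa)^{H+1}$ relative to $M$. So ${\rm Var}\,\psi$ lies between these multiples of $\sigma^2_{\rm JL}$. Since $\psi$ is bounded, the studentized mean is asymptotically standard normal, uniformly over lifts, when $\sigma_{\rm JL}>0$. On null lifts its variance parameter is exactly $\sigma^2_{\rm JL}$. This gives the claims about the Wald bound.

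**Part (b).** In a null lift, the covariates at any one step are independent of the tabular path. Its ratios and value functions are therefore those of $M$.

Under either policy, a $\kappa$-lift has trajectory density $1+O(\kappa)$ relative to the corresponding null lift, and this density is bounded away from zero. The same holds for the future tabular path from any state. Hence $w_h$, $Q_h$ and $V_h$ change by $O(\kappa)$ uniformly, and so does $\mathbb E\psi_*^2$.

**Part (c).** In a block lift, $w_h$ and $Q_h$ are bounded functions of $(z,y,a,\phi(x))$ for some $\phi\in\mathcal C_d$. They are the regression functions of the bounded responses $\varrho_{1:h}$ and $\sum_{i\ge h}\varrho_{h+1:i}R_i$. Fit them by least squares over all such bounded functions, using $n'=\lceil n^{3/4}\rceil$ trajectories.

This class has a sup-norm $1/n$-net of logarithmic size $O(\log|\mathcal C_d|+\log n)$. By Bernstein's inequality and a union bound, with probability $1-n^{-2}$ all squared $L^2$ errors are at most
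$$r_n=O\big((\log|\mathcal C_d|+\log n)/n'\big).$$
The same order holds for $\hat V_h$, because $\varrho_h$ is bounded.

Average $\hat V_1+\sum_h\hat w_h\hat\delta_h$ over the remaining trajectories. Telescoping gives $\mathbb E[\hat V_1+\sum_hw_h\hat\delta_h]=\theta$, and $\mathbb E[\delta_h\mid s_h,a_h]=0$. The conditional bias is therefore
$$\sum_h\mathbb E[(\hat w_h-w_h)(\hat\delta_h-\delta_h)]=O(r_n).$$
The conditional variance of one term is the lift's Markov bound plus $O(\sqrt{r_n})$. The estimator is bounded, so the exceptional event is negligible. Finally $\overline{\lim}_{\mathcal L}\,nr_n^2=0$, and part (b) finishes the proof. ∎

## F Proof of Corollary 6: Exponential Gap

One-way functions yield pseudorandom functions with $d$-bit keys, $d$-bit inputs and one-bit outputs (Håstad et al., 1999; Goldreich et al., 1986). Let $\mathcal C_d$ be this family or, under LPN, the parities. In either case a learner would predict the label of a fresh uniform input with constant advantage. This is impossible for random labels, so a learner would break the assumption. Thus $\mathcal F$ is not learnable.

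Least squares learns $\mathcal F$ from polynomially many examples. Using it in the first part of Appendix B gives the sample bound in (a), and Theorem 1 gives the rest of (a). Part (b) combines Theorem 3(a) with Proposition 4.

For (c), the proof of Theorem 3(b) uses the power of $U$ only at the null lift built from the given $D$. For a noisy nonzero parity under uniform $D$, we have $\bar f=0$, and $q$ and $f_\pm$ are known constants, so no advice is needed. Shuffled examples are then uniformly labeled, and the same detector contradicts LPN directly. ∎
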